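# How Close to a Poisson Process Can Contextualized Word Embeddings Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson-process topic model treats the contextualized word embeddings of a document as a Poisson process. Its two ingredients pull against each other: the points of a Poisson process are independent, whereas each contextualized embedding depends on the whole document. We ask how far they can be reconciled when the words follow a classical topic model.

We study the smallest total variation distance that an encoder can achieve from a prescribed Poisson-process topic model, whose weights are a function $g$ of the topic weights of the text. This distance is never zero when $g$ is not affine. It stays bounded away from zero if an embedding carries more Fisher information than a word. Below that threshold, we construct a nearly Poisson encoder by averaging a likelihood ratio over imaginary parameter values.

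Our main result is that, below the threshold, the decay of the distance in the document length $N$ is equivalent to the smoothness of $g$. For $\beta>1$, the distance is $O(N^{1/2}(N\log N)^{-\beta/2})$ if and only if $g$ is $\beta$-smooth in the Hölder–Zygmund sense. It is exponentially small if and only if $g$ is analytic, and the stretched-exponential rates correspond to the Gevrey classes. The upper bounds hold uniformly in the vocabulary size.

## 1 Introduction

The classical topic model [3, 11] describes a corpus through $K$ distributions on a vocabulary of $p$ words. These form the columns of a matrix $A\in\mathbb R^{p\times K}$. A document with topic weight vector $w$ and expected length $N$ is generated by

$$m\sim\mathrm{Poisson}(N),\qquad v_1,\ldots,v_m\mid m\ \overset{iid}{\sim}\ Aw. \tag{1.1}$$

Austern, Guo, Ke and Liu [1] replace the words by their contextualized embeddings $z_1,\ldots,z_m\in\mathcal Z$, computed by a language model. In their *Poisson-process topic model* (PPTM), the topics are densities $\mathcal A_1,\ldots,\mathcal A_L$ on $\mathcal Z$. A document with weights $g_1,\ldots,g_L$ follows

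$$m\sim\mathrm{Poisson}(N),\qquad z_1,\ldots,z_m\mid m\ \overset{iid}{\sim}\ \Omega=\textstyle\sum_{k=1}^L g_k\mathcal A_k. \tag{1.2}$$

Equivalently, the embeddings form a Poisson process with intensity $N\Omega$.

The Poisson assumption is motivated in [1] by the permutation symmetry of attention layers. However, symmetry gives exchangeability, which is weaker than independence. If a document happens to contain a few extra financial terms, every occurrence of *bond* moves toward its financial sense at once. The mechanism that makes embeddings aware of context also makes them dependent.

This raises a question. *Can a context-aware encoder produce a Poisson process, and if not, how close can it come?* The authors of [1] make no assumption on the underlying words. We take (1.1) as the test case, since there the text has well-defined topic weights, and we allow the weights in (1.2) to be a function $g(w)$ of them.

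### 1.1 Our Results and Contributions

Let $\delta_N$ be the smallest total variation distance between (1.2) and the output of an encoder applied to (1.1), in the worst case over a compact set of interior weight vectors. Let $I$ be the Fisher information about $w$ in one word, and $J$ that in one embedding drawn from (1.2). The table summarizes our results.

| Setting | Conclusion |
|---|---|
| $g$ is not affine | $\delta_N\ge cNe^{-N}$ |
| $J>I$ at some point, in some direction | $\delta_N$ is bounded away from zero |
| $J<I$ and $\beta>1$ | $\delta_N=O(N^{1/2}(N\log N)^{-\beta/2})$ if and only if $g$ is $\beta$-smooth |
| $J<I$ and $\sigma>1$ | $\delta_N=O(\exp(-cN^{1/(2\sigma-1)}))$ if and only if $g$ is Gevrey of order $\sigma$ |
| $J<I$ | $\delta_N=O(e^{-cN})$ if and only if $g$ is analytic |

The last row may be the least expected. An inequality between Fisher informations is a condition on covariances in a Gaussian limit. For analytic $g$, it nevertheless suffices to reproduce the entire joint law of the embeddings with exponential accuracy.

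There are two consequences for language models. First, if a word can be read off its embedding, the embeddings can be asymptotically Poisson only when the limiting embedding distribution of each word does not depend on the document's topics. Second, when $J<I$, the discretized output of an attention encoder can be made exponentially close to Poisson by relabeling $O(\sqrt N)$ of its points.

### 1.2 Comparison with Existing Studies

Estimation under (1.2) was studied in [1], and Fan, Ke and Shi [7] obtained the minimax rate for the topic densities at every smoothness level. Both papers assume that the embeddings are independent. Li, Li and Risteski [14] and Freyaldenhoven [9] start from a classical topic model and describe the geometry of the embeddings learned from it. Our subject is the joint law of the embeddings within a document.

The quantity $\delta_N$ is a deficiency in the sense of Le Cam [13]. The role of Fisher information in deciding whether a deficiency vanishes is classical. It comes from Gaussian approximation and the comparison of normal experiments [10], and related ideas drive sample amplification [2]. For two affine families, the information inequality is the less-noisy order between channels [17]. We claim no novelty for the threshold itself. The available bounds on the Gaussian approximation are of order $N^{-1/2}$ [4], so that route does not give faster rates. For finitely many parameter values, exact conversion of large samples is governed by Rényi divergences [8, 18], and smoothness plays no role.

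The closest results concern Bernoulli factories, which turn coins of bias $w$ into one coin of bias $g(w)$. Nacu and Peres [19] showed that exponential tails for the number of input coins correspond to analyticity. Holtz, Nazarov and Peres [12] related polynomial tails to Hölder smoothness. Our equivalences are modeled on theirs. Repeating a fast factory gives some constant number of outputs per input, whereas our encoder generates all outputs jointly and works up to the information bound. To our knowledge, exponential accuracy up to that bound, the Hölder and Gevrey rates, and the converses for these deficiency rates are new.

Our construction uses three known ideas: unbiased estimation by inverting a Laplace transform [23], the saddlepoint method [5], and turning a signed kernel into a Markov kernel by discarding its negative part. Lou, Bresler and Pananjady [15, 16] developed the last idea for reductions between statistical models. The converses adapt Bernstein's telescoping argument from approximation theory [6].

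**Paper Outline:** Section 2 sets up the problem, and Section 3 constructs the encoder. Section 4 states the theorems, Section 5 gives an example, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Encoders and the Poisson Defect: Background and Interpretation

Fix $K\ge2$. Let $U$ be a relatively open set of probability vectors in $\mathbb R^K$ with positive entries. We call $h$ a *tangent vector* if its entries sum to zero, and derivatives in $w$ are taken along tangent vectors. The space $\mathcal Z$ is either a subset of $\mathbb R^d$ with Lebesgue measure or a finite set with counting measure. The finite case covers the *hyperwords* of [1], which are the cells of a partition of the embedding space. A prime denotes transposition without conjugation.

**Assumption 1 (Regularity).** The matrix $A$ has rank $K$ and no zero row. The densities $\mathcal A_1,\ldots,\mathcal A_L$ are linearly independent. The map $g:U\to\mathbb R^L$ is continuously differentiable, and its entries are positive and sum to one.

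Write $\Omega_w=\sum_k g_k(w)\mathcal A_k$. Let $P_w$ be the law (1.1), and let $\mathrm{Poi}(N\Omega)$ be the law (1.2). An *encoder* $T$ consists of a Markov kernel from $\{1,\ldots,p\}^m$ to $\mathcal Z^m$ for each length $m$. It may use $A$, $g$ and the densities $\mathcal A_k$, but it does not know $w$.

**Definition 1.** The *Poisson defect* on a compact set $\mathcal W\subset U$ is

$$\delta_N(\mathcal W)=\inf_T\ \sup_{w\in\mathcal W}\ \mathrm{TV}\bigl(TP_w,\ \mathrm{Poi}(N\Omega_w)\bigr).$$

An encoder can shuffle its output, so the defect is the same whether we regard the embeddings as a sequence or as a point process.

If each word is embedded separately by a fixed rule, the output is exactly Poisson and its intensity is affine in $w$. A non-affine $g$ therefore requires context. It also rules out an exact Poisson law.

**Lemma 2.1.** *Under Assumption 1, if $g$ does not agree with an affine map on $\mathcal W$, then $\delta_N(\mathcal W)\ge cNe^{-N}$ for a constant $c>0$.*

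**Remark 1:** The weights $g(w)$ are not random. One could instead estimate $w$ by some $\hat w$ and draw fresh points from $\Omega_{\hat w}$. This gives a Cox process, in which the fluctuation of $\hat w$ is added to the sampling noise and is of the same order. A Poisson encoder has to cancel this extra fluctuation.

## 3 Constructing a Nearly Poisson Encoder

We construct the kernel for a given length $m$ and a compact set $\mathcal W\subset U$.

### 3.1 Extension to the Full Multinomial Family

Put $D=p-1$, and let $x\in\mathbb Z^D$ contain the counts of the first $D$ words. In natural parameters $\theta\in\mathbb R^D$, the word probabilities are $\lambda(\theta)\propto(e^{\theta_1},\ldots,e^{\theta_D},1)$. The counts have mass function

$$\mathsf M_\theta(x)=\binom mx e^{\theta'x-m\psi(\theta)},\qquad \psi(\theta)=\log\Bigl(1+\sum_{v\le D}e^{\theta_v}\Bigr).$$

Let $\Theta=\{\theta:\lambda(\theta)\in A\mathcal W\}$. To define a target for parameters outside $\Theta$, we project onto the topic model by maximum likelihood:

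$$\hat w(\theta)=\arg\max\Bigl\{\sum_v\lambda_v(\theta)\log(Aw)_v:\ \mathbf 1'w=1,\ Aw>0\Bigr\}.$$

For a tangent vector $h$, the two Fisher informations are

$$I_w(h)=\sum_v\frac{(Ah)_v^2}{(Aw)_v},\qquad J_w(h)=\int\frac{(\partial_h\Omega_w)^2}{\Omega_w}.$$

**Lemma 3.1.** *The map $\hat w$ is well defined and real-analytic. If $\lambda(\theta)=Aw$, then $\hat w(\theta)=w$ and $I_w(\nabla\hat w(\theta)\zeta)\le\zeta'\nabla^2\psi(\theta)\zeta$ for all $\zeta\in\mathbb R^D$.*

### 3.2 Inversion along Imaginary Parameters

We need to evaluate the target at complex weights. A *surrogate of radius $\rho$* is a holomorphic map $\tilde g$ from

$$\{w+u:\ w\in\mathcal W,\ u\text{ a complex tangent vector},\ |u|<\rho\}$$

to $\mathbb C^L$ that is real at real points and has entries summing to one. If $g$ is analytic, it is its own surrogate. Put $q_\theta=\sum_k\tilde g_k(\hat w(\theta))\mathcal A_k$.

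We would like to solve $\sum_x\mathsf M_\theta(x)T(\cdot\mid x)=q_\theta^{\otimes m}$. After multiplication by $e^{m\psi(\theta)}$, the left side is a Fourier series in the imaginary part of $\theta$. This suggests Fourier inversion, restricted to the region where the surrogate is defined. Fix a smooth even function $\chi:\mathbb R^D\to[0,1]$ that equals one on $\{|\alpha|\le1/2\}$ and vanishes outside the unit ball.

> **Algorithm 1: the encoder at length $m$**
>
> **Input:** the words $v_1,\ldots,v_m$, a surrogate $\tilde g$, and a radius $r$.
>
> 1. *Counting.* Compute $x$ and solve $\nabla\psi(\hat\theta)=x/m$.
> 2. *Inversion.* Form the real-valued function
> $$S(z_{1:m}\mid x)=\frac1{(2\pi)^D}\int_{\mathbb R^D}\chi(\alpha/r)\,\frac{\prod_{j=1}^m q_{\hat\theta+i\alpha}(z_j)}{\mathsf M_{\hat\theta+i\alpha}(x)}\,d\alpha .$$
> 3. *Sampling.* Draw $z_{1:m}$ from the density proportional to the positive part of $S(\cdot\mid x)$.
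>
> If $\hat\theta$ does not exist, if it is farther than $r$ from $\Theta$, or if the positive part vanishes, draw from $\mathcal A_1^{\otimes m}$ instead.
>
> **Output:** $z_1,\ldots,z_m$.

The output is exchangeable and depends on the words only through their counts. The encoder therefore has the same permutation symmetry as an attention layer.

The key point is that $S$ is almost nonnegative. The logarithm of the ratio in Step 2 is a difference of two log-likelihoods, and its Hessian is close to $m$ times the difference of the two Fisher informations. When this difference is positive definite, the integral is dominated by a real saddlepoint, whose contribution is positive.

## 4 Theoretical Properties

**Assumption 2 (Information gap).** $J_w(h)<I_w(h)$ for all $w\in U$ and all tangent vectors $h\ne0$.

We use two scales of smoothness. Let $\Delta_h^k$ denote the $k$th forward difference with step $h$.

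- A continuous $g$ belongs to the Hölder–Zygmund class $\mathcal C^\beta(U)$ if, for an integer $k>\beta$, we have $|\Delta_h^kg(w)|=O(|h|^\beta)$ as $h\to0$, uniformly on compact sets. For non-integer $\beta$, this is the usual local Hölder class [22].
- For $\sigma\ge1$, a smooth $g$ belongs to the Gevrey class $\mathcal G^\sigma(U)$ if, on each compact set, its derivatives of order $k$ are bounded by $C^{k+1}(k!)^\sigma$ for all $k$. The class $\mathcal G^1$ consists of the real-analytic maps.

### 4.1 Upper Bounds on the Poisson Defect

The error of Algorithm 1 has two parts. One comes from the inversion, and the other from replacing $g$ by its surrogate.

**Lemma 4.1 (Error of the encoder).** *Under Assumptions 1–2, for each compact $\mathcal W\subset U$ there are constants $\eta_0,c,C,C_0>0$ with the following property. Let $\rho\le\eta_0$ and $m\rho^2\ge1/\eta_0$. Let $\tilde g$ be a surrogate of radius $\rho$ such that*

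$$|\tilde g(w)-g(w)|+\|\nabla\tilde g(w+u)-\nabla g(w)\|\le\eta_0\qquad(w\in\mathcal W,\ |u|<\rho). \tag{4.1}$$

*Then the kernel $T$ of Algorithm 1 with $r=\rho/C_0$ satisfies*

$$\sup_{w\in\mathcal W}\mathrm{TV}\bigl(T(Aw)^{\otimes m},\Omega_w^{\otimes m}\bigr)\le Cm^pe^{-cm\rho^2}+C\sqrt m\,\sup_{\mathcal W}|\tilde g-g|.$$

A larger radius reduces the first term but forces a smoother surrogate. Balancing the two terms gives the following rates.

**Theorem 4.1.** *Suppose Assumptions 1–2 hold, and let $\mathcal W\subset U$ be compact. There are constants $c,C>0$ such that, for all $N\ge2$:*

*(a) if $g\in\mathcal C^\beta(U)$ with $\beta>1$, then*

$$\delta_N(\mathcal W)\le C\sqrt N\,(N\log N)^{-\beta/2}; \tag{4.2}$$

*(b) if $g\in\mathcal G^\sigma(U)$ with $\sigma\ge1$, then*

$$\delta_N(\mathcal W)\le C\exp\bigl(-cN^{1/(2\sigma-1)}\bigr). \tag{4.3}$$

*The encoders do not depend on $N$. Conditionally on a length $m\geq 2$, they satisfy the same bounds with $m$ in place of $N$.*

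Documents are usually much shorter than the vocabulary, so the factor $m^p$ in Lemma 4.1 is a concern. Merging similar words removes the dependence on $p$.

**Corollary 4.1.** *Fix $\epsilon>0$. The constants in Theorem 4.1 can be chosen to be the same for all topic matrices $A$, of any vocabulary size, that satisfy $I_w(h)\ge J_w(h)+\epsilon|h|^2$ for all $w\in\mathcal W$ and tangent $h$.*

For a corpus of $n$ independent documents, the errors add. The theory in [1] assumes $N\ge\log^3n$. In that regime, (4.3) with $\sigma<2$ puts the whole embedded corpus within $o(n^{-2})$ of a PPTM. Any guarantee that holds under that PPTM with probability $1-o(n^{-2})$ then holds for the encoded text.

**Remark 2:** The embedded topics need not be the topics of the text. Let $K=2$, $w=(t,1-t)$ and $g_k(w)=\binom{L-1}{k-1}t^{k-1}(1-t)^{L-k}$. Let $\mathcal A_k=\tau f_k+(1-\tau)f_0$, where $f_0,\ldots,f_L$ are densities with disjoint supports. For $h=(1,-1)$, we have $J_w(h)=\tau(L-1)/(t(1-t))$. If $t$ is bounded away from $0$ and $1$, Assumption 2 holds for small $\tau$. Thus two topics without anchor words can appear, up to an exponentially small error, as any number of topics with anchor regions.

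### 4.2 Converse Results with Discussions of Rate Optimality

Each rate in Theorem 4.1 forces the smoothness that was used to obtain it.

**Theorem 4.2.** *Suppose Assumption 1 holds.*

*(a) Let $\beta>1$. If (4.2) holds for every compact $\mathcal W\subset U$, then $g\in\mathcal C^\beta(U)$.*

*(b) Let $\sigma\ge1$. If (4.3) holds for every compact $\mathcal W\subset U$, then $g\in\mathcal G^\sigma(U)$.*

*The constants in the hypotheses may depend on $\mathcal W$.*

Theorems 4.1 and 4.2 give the equivalences in Section 1.1. They concern each individual $g$, rather than the worst case over a class. The proof of Theorem 4.2 does not use that the encoder preserves length, so the same equivalences hold for the ordinary Le Cam deficiency. Together with Lemma 2.1, we also obtain

$$\log\bigl(1/\delta_N(\mathcal W)\bigr)\asymp N$$

whenever $g$ is analytic, satisfies Assumptions 1–2, and is not affine on $\mathcal W$.

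The information gap is necessary, apart from the case of equality. This remains true if the intensity may vary with $N$.

**Theorem 4.3.** *Suppose Assumption 1 holds. Let $\Omega_{N,w}$ be densities that converge to $\Omega_w$ in $L^1$ for each $w\in\mathcal W$. Suppose there are encoders $T_N$ such that*

$$\sup_{w\in\mathcal W}\mathrm{TV}\bigl(T_NP_w,\mathrm{Poi}(N\Omega_{N,w})\bigr)\to0$$

*along some sequence $N\to\infty$. Then $J_w(h)\le I_w(h)$ for every interior point $w$ of $\mathcal W$ and every tangent $h$.*

### 4.3 Consequences for Attention Encoders

The first consequence concerns embeddings that identify their words.

**Corollary 4.2.** *Suppose $\mathcal Z$ is partitioned into regions $\mathcal Z_1,\ldots,\mathcal Z_p$ with $\int_{\mathcal Z_v}\Omega_w=(Aw)_v$. If the hypotheses of Theorem 4.3 hold on a closed ball $\mathcal W$, then the conditional density of $\Omega_w$ on each $\mathcal Z_v$ is the same for all $w\in\mathcal W$.*

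The second consequence shows that a given encoder needs only a small modification. Let $\hat\lambda$ be the vector of word frequencies in the document. Consider an encoder that, given the words, independently assigns the $j$th word to hyperword $k\in\{1,\ldots,L\}$ with probability $R(k\mid v_j,\hat\lambda)$. Assume that $R$ is real-analytic in $\lambda$ on the open simplex. The limiting hyperword frequencies are

$$g_k(w)=\sum_v(Aw)_v\,R(k\mid v,Aw), \tag{4.4}$$

and we take $\mathcal A_k$ to be the point mass at $k$.

This class includes softmax transformers without positional encoding. Their output at a word depends only on that word and on $\hat\lambda$ [21], and it is analytic in $\hat\lambda$ when the activations and normalizations are analytic. Adding Gaussian noise before rounding to hyperwords gives an analytic $R$.

**Corollary 4.3.** *Suppose (4.4) satisfies Assumptions 1–2, and let $\mathcal W\subset U$ be compact. There is a randomized rule, using the words and their labels, that changes at most $C\sqrt N$ labels in expectation. After the change, the hyperword counts are within $Ce^{-cN}$ in total variation of independent Poisson variables with means $Ng_k(w)$. Both bounds are uniform over $w\in\mathcal W$.*

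If Assumption 2 fails, masking can restore it. Keep each embedding with probability $\tau<1$, and send the others to a null hyperword. This multiplies $J$ by $\tau$. The critical fraction of embeddings that can be kept is therefore $\tau^*=\inf_{w,h}I_w(h)/J_w(h)$.

## 5 A Worked Example

Consider two topics, *Finance* and *Entertainment*, with $w=(t,1-t)$. The words *stock*, *film* and *bond* have probabilities $at$, $a(1-t)$ and $1-a$, where $0<a<1$. The first two words keep their own hyperwords. Each *bond* receives its financial sense with probability $\hat\lambda_1^2/(\hat\lambda_1^2+\hat\lambda_2^2)$, and its other sense otherwise. Each embedding is then kept with probability $\tau\in(0,1)$.

With $s=t^2/(t^2+(1-t)^2)$, the five hyperwords have limiting frequencies

$$g(w)=\bigl(\tau at,\ \tau a(1-t),\ \tau(1-a)s,\ \tau(1-a)(1-s),\ 1-\tau\bigr).$$

Masking alone does not make this encoder Poisson. By the delta method, the counts of *stock* and of financial *bond*, centered and divided by $\sqrt N$, have a Gaussian limit with covariance $2\tau^2(1-a)s(1-s)>0$. Under a Poisson process they would be independent.

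A direct calculation gives

$$\frac{J_w(h)}{I_w(h)}=\tau\Bigl[1+\frac{4(1-a)}a\cdot\frac{t(1-t)}{(t^2+(1-t)^2)^2}\Bigr].$$

The maximum is at $t=1/2$, so $\tau^*=a/(4-3a)$. For instance, take $a=1/2$, and let $t$ range over a compact subinterval of $(0,1)$ with $1/2$ in its interior. If $\tau<1/5$, relabeling $O(\sqrt N)$ points makes the output Poisson up to an exponentially small error. If $\tau>1/5$, every encoder with these limiting frequencies stays bounded away from Poisson, in the worst case over $t$.

## 6 Discussion

For text that follows a classical topic model, the Poisson assumption of [1] is compatible with context dependence when an embedding carries less Fisher information about the topic weights than a word. The attainable accuracy is then determined by the smoothness of the map between the two sets of weights. An encoder that preserves word identity and also shifts word senses with the topic violates this condition. It can be made nearly Poisson only after some information is discarded.

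Our results have several limits. They cover weight vectors away from the boundary of the simplex, and give no rate when $J\le I$ with equality somewhere. We determine the order of the exponent in (4.3), but not the best constant $c$. Algorithm 1 is a randomized map that uses $A$, and we do not claim that a trained transformer implements it. Finally, the words of real documents are dependent, which may change the information available to the encoder.

## Appendix A: Proofs of Theoretical Results

Since the densities $\mathcal A_k$ are linearly independent, the vectors $(\int_B\mathcal A_k)_{k\le L}$ span $\mathbb R^L$ as $B$ ranges over measurable sets. Hence each $g_k$ is a finite linear combination of functions

$$f_B(w)=\int_B\Omega_w .$$

We discard the part of $\mathcal Z$ on which all the $\mathcal A_k$ vanish.

### A.1 Proof of Lemma 2.1

Some $f_B$ is not affine on $\mathcal W$. The affine functions form a finite-dimensional space, so $f_B$ has uniform distance $c>0$ from them. Given $m=1$, the probability that $z_1\in B$ is $\sum_v(Aw)_vT(B\mid v)$, which is affine in $w$. Thus, for some $w\in\mathcal W$, the probabilities of $\{m=1,\ z_1\in B\}$ under the two laws differ by at least $cNe^{-N}$. ∎

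### A.2 Proof of Lemma 3.1

Since $A$ has rank $K$, the feasible set is bounded and the objective has a negative definite Hessian. The objective tends to $-\infty$ at the boundary. The maximizer therefore exists, is unique, and is analytic by the implicit function theorem. It equals $w$ when $\lambda(\theta)=Aw$, by Gibbs' inequality.

The first-order condition is $\sum_v\lambda_v(Ah)_v/(A\hat w)_v=0$ for all tangent $h$. Differentiate it in the direction $\zeta$ at a point where $\lambda=Aw$, and denote derivatives by dots. This gives

$$\sum_v(\dot\lambda-A\dot w)_v(Ah)_v/\lambda_v=0 .$$

So $A\dot w$ is an orthogonal projection of $\dot\lambda$ for the inner product with weights $1/\lambda_v$. Hence $I_w(\dot w)\le\sum_v\dot\lambda_v^2/\lambda_v=\zeta'\nabla^2\psi(\theta)\zeta$. ∎

### A.3 Proof of Lemma 4.1

The maps $\psi$ and $\hat w$ extend holomorphically to a complex neighborhood of $\Theta$. Choose $C_0\ge1$ so that, for small $r$ and all $\theta\in\Theta$, the complex ball of radius $5r$ about $\theta$ is mapped by $\hat w$ into the ball of radius $\rho=C_0r$ about $\hat w(\theta)$. Put $\gamma=\tilde g\circ\hat w$ and $\kappa=mr^2$.

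Fix $w\in\mathcal W$ and the corresponding $\theta\in\Theta$. Define

$$d(\zeta)=\gamma(\theta+\zeta)-\gamma(\theta),\qquad G=\nabla\gamma(\theta),\qquad \phi_k=\frac{\mathcal A_k}{q_\theta}-1,$$

$$V=\int\phi\phi'\,q_\theta,\qquad H=\nabla^2\psi(\theta)-G'VG .$$

The entries of $d(\zeta)$ sum to zero, so $q_{\theta+\zeta}=q_\theta\,(1+d(\zeta)'\phi)$. Also, $\int\phi\,q_\theta=0$.

If $\tilde g$ is replaced by $g$, then $\zeta'G'VG\zeta=J_w(\nabla\hat w(\theta)\zeta)$. In that case Assumption 2, compactness and Lemma 3.1 show that $H$ is uniformly positive definite. This is the only use of Assumption 2, and it involves only $w\in\mathcal W$. By (4.1), passing from $g$ to $\tilde g$ changes $\gamma(\theta)$, $G$ and $V$ by $O(\eta_0)$. Also, $\nabla\gamma(\theta+\zeta)=G+O(\eta_0)$ for $|\zeta|\le4r$.

Hence there is $c_0>0$ such that, for any $\eta>0$, a small enough $\eta_0$ ensures

$$\min_k\gamma_k(\theta)\ge c_0,\quad \lambda_{\min}(H)\ge c_0,\quad r\le\eta,\quad \kappa\ge1/\eta,\quad |d(\zeta)-G\zeta|\le\eta|\zeta|\ \text{ for }|\zeta|\le4r. \tag{A.1}$$

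In addition, $\phi$ and $G$ are bounded. Below, $\eta$ is a sufficiently small constant. Constants $C$ and those in $O(\cdot)$ do not depend on $\eta$, while constants $c$ may. None depends on $m$, $r$, $w$ or $\tilde g$.

**Step 1: A norm bound and a contour shift.** For $x\in\mathbb Z^D$, put $\xi=x/m-\nabla\psi(\theta)$. For complex $|\zeta|\le4r$ and real $|a|\le r$, define functions on $\mathcal Z^m$ by

$$F_x(\zeta)=e^{m[\psi(\theta+\zeta)-\psi(\theta)]-\zeta'x}\,q_{\theta+\zeta}^{\otimes m},\qquad K_x(a)=\frac1{(2\pi)^D}\int\chi(\alpha/r)F_x(a+i\alpha)\,d\alpha .$$

The function $K_x(a)$ is real, by the symmetry $\alpha\mapsto-\alpha$.

Let $\zeta=a+i\alpha$. For $\operatorname{Re}y>0$, we have $|y|\le\operatorname{Re}y+(\operatorname{Im}y)^2/(2\operatorname{Re}y)$. Applying this to $y=1+d(\zeta)'\phi$ and using (A.1) gives

$$\|q_{\theta+\zeta}\|_1\le1+\tfrac12\alpha'G'VG\alpha+C\eta|\zeta|^2 .$$

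By Taylor's formula,

$$\operatorname{Re}\bigl[\psi(\theta+\zeta)-\psi(\theta)-\zeta'\nabla\psi(\theta)\bigr]\le\tfrac12a'\nabla^2\psi(\theta)a-\tfrac12\alpha'\nabla^2\psi(\theta)\alpha+C\eta|\zeta|^2 .$$

With $c_1=c_0/4$ and a constant $C_1\ge1$, these inequalities imply

$$\|F_x(a+i\alpha)\|_1\le\exp\bigl\{m(-a'\xi+C_1|a|^2-c_1|\alpha|^2)\bigr\}. \tag{A.2}$$

Since $F_x$ is holomorphic, $\frac{d}{dt}F_x(ta+i\alpha)=-i\,a'\nabla_\alpha F_x(ta+i\alpha)$. Integration by parts gives, pointwise on $\mathcal Z^m$,

$$K_x(a)-K_x(0)=\frac{i}{(2\pi)^Dr}\int_0^1\!\!\int a'\nabla\chi(\alpha/r)\,F_x(ta+i\alpha)\,d\alpha\,dt. \tag{A.3}$$

Only $r/2\le|\alpha|\le r$ contributes to this integral.

Call $x$ *typical* if $|\xi|\le\eta r$. By Hoeffding's inequality, the observed counts are typical except with probability $Ce^{-c\kappa}$. A typical $x$ is a valid count vector, and $|\hat\theta-\theta|\le C\eta r$. By definition,

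$$u_x:=\mathsf M_\theta(x)S(\cdot\mid x)=K_x(\hat\theta-\theta).$$

From (A.2) and (A.3),

$$\|u_x-K_x(0)\|_1\le Ce^{\kappa(C\eta^2-c_1/4)}\le Ce^{-c\kappa}\qquad\text{for typical }x. \tag{A.4}$$

**Step 2: The signed kernel reproduces the target.** The $K_x(0)$, for $x\in\mathbb Z^D$, are the Fourier coefficients of the smooth $L^1$-valued function $\chi(\alpha/r)F_0(i\alpha)$ on $[-\pi,\pi]^D$. Evaluating its Fourier series at $\alpha=0$ gives

$$\sum_{x\in\mathbb Z^D}K_x(0)=q_\theta^{\otimes m}.$$

We bound the atypical terms in two ways. First, take $a=\frac{\eta r}{2C_1}\,\xi/|\xi|$. For $t\in[0,1]$,

$$-ta'\xi+C_1t^2|a|^2\le-t\eta^2r^2/(4C_1).$$

By (A.2) and (A.3), both $K_x(a)$ and $K_x(a)-K_x(0)$ have norm at most $Ce^{-c\kappa}$. Hence so does $K_x(0)$.

Second, (A.2) gives $\|F_0(\zeta)\|_1\le C$ when $|\operatorname{Re}\zeta|\le1/m$. By Cauchy's estimates and $1/r\le m$, the derivatives of order $k$ of $\chi(\alpha/r)F_0(i\alpha)$ have norm at most $C_km^k$. Thus $\|K_x(0)\|_1\le Cm^{2p}(1+|x|)^{-2p}$.

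The geometric mean of these two bounds is summable over $\mathbb Z^D$, because $p=D+1$. There are at most $(m+1)^D$ typical points. Together with (A.4), this yields

$$\Bigl\|\sum_{x\text{ typical}}u_x-q_\theta^{\otimes m}\Bigr\|_1\le Cm^pe^{-c\kappa}. \tag{A.5}$$

**Step 3: The signed kernel has nearly the right mass.** Since $\int q_{\theta+i\alpha}=1$, we have $\int F_x(i\alpha)=\mathbb E\,e^{i\alpha'(X-x)}$, where $X\sim\mathsf M_\theta$. Without the cutoff, the average of this function over $[-\pi,\pi]^D$ is $\mathsf M_\theta(x)$. On that cube,

$$|\mathbb E\,e^{i\alpha'X}|^2\le\Bigl[1-2\lambda_p\sum_{v\le D}\lambda_v(1-\cos\alpha_v)\Bigr]^m\le e^{-cm|\alpha|^2}.$$

The cutoff affects only $|\alpha|\ge r/2$. With (A.4), we obtain

$$\Bigl|\int u_x-\mathsf M_\theta(x)\Bigr|\le Ce^{-c\kappa}\qquad\text{for typical }x. \tag{A.6}$$

**Step 4: The negative part is small.** Fix a typical $x$. Let $E$ be the set of $z_{1:m}$ such that

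$$\Bigl|\frac1m\sum_j\phi(z_j)\Bigr|\le\eta r,\qquad\Bigl\|\frac1m\sum_j\phi(z_j)\phi(z_j)'-V\Bigr\|\le\eta .$$

By Hoeffding's inequality, $q_\theta^{\otimes m}(E^c)\le Ce^{-c\kappa}$. We also have $|F_x(i\alpha)|\le|q_{\theta+i\alpha}|^{\otimes m}$ and $\int|q_{\theta+i\alpha}|^2/q_\theta\le1+C|\alpha|^2$. The Cauchy–Schwarz inequality and (A.2) give

$$\int_{E^c}|F_x(i\alpha)|\le C\min\bigl\{e^{-c\kappa+Cm|\alpha|^2},\ e^{-c_1m|\alpha|^2}\bigr\}.$$

After decreasing $c$, the right side is at most $Ce^{-c\kappa}$ for every $|\alpha|\le r$. Therefore $\int_{E^c}|K_x(0)|\le Ce^{-c\kappa}$.

Now fix $z_{1:m}\in E$. At this point $F_x(\zeta)=q_\theta^{\otimes m}e^{m\Psi(\zeta)}$, where

$$\Psi(\zeta)=\psi(\theta+\zeta)-\psi(\theta)-\frac{\zeta'x}m+\frac1m\sum_j\log\bigl(1+d(\zeta)'\phi(z_j)\bigr).$$

Expand $\psi$ and the logarithm to second order. The linear terms are $O(\eta r^2)$, because $x$ is typical and $z_{1:m}\in E$. The cubic remainders are $O(r^3)$. By (A.1),

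$$\Psi(\zeta)=\tfrac12\zeta'H\zeta+O(\eta r^2)\qquad\text{for complex }|\zeta|\le4r. \tag{A.7}$$

Cauchy's estimates give $|\nabla\Psi(0)|\le C\eta r$, and $\|\nabla^2\Psi(\zeta)-H\|\le C\eta$ for $|\zeta|\le3r$. On the real ball of radius $r$, the function $\Psi$ is thus real and uniformly convex. It has a critical point $a^*$ with $|a^*|\le C\eta r$. For real $|\alpha|\le r$,

$$\Psi(a^*+i\alpha)-\Psi(a^*)=-\tfrac12\alpha'H\alpha+O(\eta|\alpha|^2).$$

Substitute $y=\sqrt m\,\alpha$, and use $|e^b-1|\le|b|e^{|b|}$ and $\kappa\ge1/\eta$. We get

$$\int\chi(\alpha/r)e^{m\Psi(a^*+i\alpha)}d\alpha=\frac{e^{m\Psi(a^*)}}{m^{D/2}}\Bigl[\int_{\mathbb R^D}e^{-y'Hy/2}dy+O(\eta)\Bigr].$$

The left side is real, and the Gaussian integral is bounded below. Hence $K_x(a^*)>0$ at $z_{1:m}$ when $\eta$ is small.

For $t\in[0,1]$ and $r/2\le|\alpha|\le r$, (A.7) gives $\operatorname{Re}\Psi(ta^*+i\alpha)\le(C\eta-c_0/8)r^2$. Applying (A.3) at the point $z_{1:m}$, we find that $K_x(0)\ge-Ce^{-c\kappa}q_\theta^{\otimes m}$ on $E$. Combining the bounds on $E$ and $E^c$ with (A.4),

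$$\|(u_x)_-\|_1\le Ce^{-c\kappa}\qquad\text{for typical }x. \tag{A.8}$$

**Step 5: Conclusion.** For typical $x$, the sampling step of Algorithm 1 gives

$$\|\mathsf M_\theta(x)T(\cdot\mid x)-u_x\|_1\le\Bigl|\mathsf M_\theta(x)-\int u_x\Bigr|+2\|(u_x)_-\|_1 .$$

This also holds when the positive part vanishes. Sum over typical $x$, use (A.5), (A.6) and (A.8), and add the probability of atypical counts. The output law is then within $Cm^pe^{-c\kappa}$ of $q_\theta^{\otimes m}$.

Finally, $|q_\theta/\Omega_w-1|\le C|\tilde g(w)-g(w)|$. Pinsker's inequality gives $\mathrm{TV}(q_\theta^{\otimes m},\Omega_w^{\otimes m})\le C\sqrt m\,|\tilde g(w)-g(w)|$. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.1

It suffices to prove the conditional bounds for large $m$, since $\mathbb P(m<N/2)\le e^{-cN}$. If $g$ is analytic, apply Lemma 4.1 with $\tilde g=g$ and a small fixed $\rho$.

In the other cases, we approximate $g_1,\ldots,g_{L-1}$ and choose $\tilde g_L$ so that the entries sum to one. Identify the affine hull of $U$ with $\mathbb R^{K-1}$. Let $f$ be one of these coordinates, multiplied by a smooth cutoff that is compactly supported in $U$ and equals one near $\mathcal W$.

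*Part (a).* We use the Littlewood–Paley decomposition [22]. It gives $f=\sum_{j\ge0}f_j$, where $f_j$ is real, its Fourier transform is supported in the ball of radius $2^{j+1}$, and $\|f_j\|_\infty\le C2^{-j\beta}$. Each $f_j$ is entire. By Bernstein's inequality, its partial derivatives of order $k$ are bounded on the real space by $2^{(j+1)k}\|f_j\|_\infty$. Summing the Taylor series, for complex $|u|<\rho$,

$$|\nabla f_j(w+u)-\nabla f_j(w)|\le C2^{j(1-\beta)}\bigl(e^{C2^j\rho}-1\bigr). \tag{A.9}$$

For constants $B,b>0$, take

$$\rho=B\sqrt{\frac{\log m}m},\qquad\omega=\frac{b\log m}\rho,\qquad\tilde f=\sum_{2^j\le\omega}f_j .$$

At real points, $|\tilde f-f|\le C\omega^{-\beta}$ and $|\nabla\tilde f-\nabla f|\le C\omega^{1-\beta}$. The sum of (A.9) over $2^j\le1/\rho$ tends to zero by dominated convergence. The sum over $1/\rho<2^j\le\omega$ is at most $C\rho^{\beta-1}m^{Cb}$, which tends to zero if $b$ is small.

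So (4.1) holds for large $m$. Lemma 4.1 bounds the error by $Cm^{p-cB^2}+C\sqrt m\,\omega^{-\beta}$. Since $\omega\asymp\sqrt{m\log m}$, a large $B$ gives the claim.

*Part (b) with $\sigma>1$.* Choose the cutoff in $\mathcal G^\sigma$. The Fourier transform of a compactly supported $\mathcal G^\sigma$ function satisfies $|\hat f(\xi)|\le Ce^{-2b|\xi|^{1/\sigma}}$ for some $b>0$ [20]. Let $\tilde f$ be the inverse Fourier integral over $|\xi|\le\omega$, with

$$\omega=m^{\sigma/(2\sigma-1)},\qquad\rho=b\,\omega^{1/\sigma-1}.$$

At real points, $\tilde f-f$ and its gradient are $O(e^{-b\omega^{1/\sigma}})$. For complex $|u|<\rho$,

$$|\nabla\tilde f(w+u)-\nabla\tilde f(w)|\le C\int_{|\xi|\le\omega}|\xi|\,e^{-2b|\xi|^{1/\sigma}}\bigl(e^{\rho|\xi|}-1\bigr)\,d\xi .$$

On this range $\rho|\xi|\le b|\xi|^{1/\sigma}$, and $\rho\to0$. The integral therefore tends to zero by dominated convergence, and Lemma 4.1 applies. Both $m\rho^2$ and $\omega^{1/\sigma}$ are constant multiples of $m^{1/(2\sigma-1)}$. This proves Theorem 4.1. ∎

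*Proof of Corollary 4.1.* Let $b_v$ be the $v$th row of $A$, normalized to sum to one. The score of word $v$ is $b_v'h/b_v'w$. It is Lipschitz in $b_v$, uniformly over $w\in\mathcal W$ and $|h|=1$.

Partition the simplex into $p_0$ cells of small diameter, and merge the words whose vectors $b_v$ share a cell. The loss of information is the expected conditional variance of the score given the cell. It is at most $\epsilon|h|^2/2$ for a choice of $p_0$ that does not depend on $A$.

The merged matrix thus lies in the set $\mathfrak A$ of $p_0\times K$ topic matrices with $I_w(h)\ge J_w(h)+\epsilon|h|^2/2$ on $\mathcal W$. Zero rows are allowed here and contribute no information. The information is continuous in the matrix, so $\mathfrak A$ is compact. All its members have rank $K$.

For $A_1\in\mathfrak A$, choose a column-stochastic matrix $Q_1$ with positive entries, so close to the identity that $Q_1A_1$ keeps a strict information gap on $\mathcal W$. For a topic matrix $A_2$ near $A_1$, put

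$$Q=Q_1+Q_1(A_1-A_2)(A_2'A_2)^{-1}A_2'.$$

Then $Q$ has positive entries, its columns sum to one, and $QA_2=Q_1A_1$. So words generated from $A_2$ can be converted one at a time into words generated from $Q_1A_1$. Finitely many such neighborhoods cover $\mathfrak A$. Apply Theorem 4.1 to the finitely many resulting matrices. ∎

### A.5 Proof of Theorem 4.2

It suffices to prove the smoothness of each $f=f_B$. We use three tools.

First, let $\varphi$ be a bounded function of the output of an encoder, and let $\Phi(w)$ be its expectation under $TP_w$. Expanding over lengths and word sequences shows that $\Phi$ is entire, with $|\Phi(w)|\le\|\varphi\|_\infty\exp\{N(\|Aw\|_1-1)\}$. For $w\in U$ and real tangent $u$, we have $\|A(w+iu)\|_1\le1+I_w(u)/2$. So, uniformly over $w$ in a compact subset of $U$,

$$|\Phi(w+iu)|\le\|\varphi\|_\infty\,e^{CN|u|^2}. \tag{A.10}$$

Second, suppose $\Gamma$ is holomorphic near the disc $|s|\le r$, with $|\Gamma|\le M$ on the disc and $|\Gamma|\le\epsilon\le M$ on $[-r,r]$. In either half-disc, the harmonic measure of the semicircle at $s$ is at most $2|s|/r$. The two-constants theorem gives

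$$|\Gamma(s)|\le\epsilon\,(M/\epsilon)^{2|s|/r}. \tag{A.11}$$

The third tool is a local inverse theorem.

**Lemma A.1.** *Let $r_N=\varrho N^{-1/2}(\log N)^a$, where $\varrho>0$ and $a\in\{0,1/2\}$. Put $\omega_N=(\log N)/r_N$, and let $b>0$. Suppose that for all large $N$, all $w\in\mathcal W$ and all unit tangent vectors $e$, there is a holomorphic function on $|s|<2r_N$ that is bounded by $C$ and lies within $C\omega_N^{-b}$ of $f(w+se)$ on $[-r_N,r_N]$. Then, for each integer $k>b$, we have $|\Delta_h^kf(w)|=O(|h|^b)$ uniformly on $\mathcal W$.*

*Proof.* Take $N=2^j$ with $j\ge j_0$, and index all quantities by $j$. Truncating the Taylor series at degree $Cj$ gives a polynomial $\Pi_j$ within $C\omega_j^{-b}$ of $f(w+se)$ on $[-r_j,r_j]$.

The radii decrease for large $j$, and $\omega_j/\omega_{j-1}\to\sqrt2$. Hence $|\Pi_j-\Pi_{j-1}|\le C\omega_j^{-b}$ on $[-r_j,r_j]$. By Bernstein's inequality for algebraic polynomials [6], the $k$th derivative of this difference is bounded on $[-r_j/2,r_j/2]$ by

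$$C(j/r_j)^k\omega_j^{-b}\le C\omega_j^{k-b}.$$

Given a small $t>0$, choose $l$ with $\omega_l\le1/t<\omega_{l+1}$. Then $kt\le r_l/2$. Telescoping from $\Pi_{j_0}$ to $\Pi_l$ gives

$$|\Delta_{te}^kf(w)|\le C\omega_l^{-b}+Ct^k\Bigl(1+\sum_{j_0<j\le l}\omega_j^{k-b}\Bigr)\le Ct^b .\qquad\blacksquare$$

Now fix a compact $\mathcal W\subset U$ and a compact neighborhood $\mathcal W'\subset U$ of it. For each $N$, take an encoder whose error on $\mathcal W'$ is at most twice the assumed bound.

**Part (a).** Put $\epsilon_N=\sqrt N(N\log N)^{-\beta/2}$. Let $Y$ be the number of embeddings in $B$, and take

$$\varphi=(1+i/\sqrt N)^Y\,1\{Y\le2N\},$$

so that $|\varphi|\le3$. Under the target law, $Y$ is Poisson with mean $Nf(w)$, and $\mathbb E(1+i/\sqrt N)^Y=\exp(i\sqrt Nf(w))$. By the Cauchy–Schwarz inequality, the truncation changes this expectation by $O(e^{-cN})$. The expectation $\Phi_N$ of $\varphi$ under the encoder therefore satisfies

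$$\bigl|\Phi_N(w)-\exp(i\sqrt Nf(w))\bigr|\le C\epsilon_N\qquad(w\in\mathcal W'). \tag{A.12}$$

We recover $f$ by taking a logarithm. This requires a disc on which $\Phi_N$ has no zeros, and we enlarge that disc in two stages. Fix $w\in\mathcal W$ and a unit tangent vector $e$. For a real affine function $\ell(s)$, put

$$\Gamma(s)=\Phi_N(w+se)\exp(-i\sqrt N\ell(s))-1,\qquad f_N(s)=\ell(s)+\frac{\log(1+\Gamma(s))}{i\sqrt N}.$$

Suppose that $|\Gamma|\le1/2$ on a disc, and that $\sqrt N|f(w+se)-\ell(s)|\le1/2$ on its real diameter. Then $f_N$ is holomorphic and bounded on the disc. The logarithm is Lipschitz on $\{|y-1|\le1/2\}$, so (A.12) gives

$$|f_N(s)-f(w+se)|\le C(N\log N)^{-\beta/2}\qquad\text{on the real diameter}. \tag{A.13}$$

*Stage 1.* Take $\ell(s)=f(w)$. By (A.10), $|\Gamma|\le C$ on $|s|\le N^{-1/2}$. By (A.12), $\Gamma(0)\to0$. Schwarz's lemma and the Lipschitz continuity of $f$ show that both conditions above hold on $|s|\le2\varrho N^{-1/2}$, for a small constant $\varrho$.

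For every $b<\beta$, the right side of (A.13) is $O((\sqrt N\log N)^{-b})$. Lemma A.1 with $a=0$ therefore gives $f\in\mathcal C^b(U)$, since $\mathcal W$ was arbitrary. Fix $b$ with $1<b<\min(\beta,2)$. Then $\nabla f$ is locally Hölder with exponent $b-1$.

*Stage 2.* Take $\ell(s)=f(w)+s\,\partial_ef(w)$ and $r=\sqrt{(\log N)/N}$. On $[-r,r]$, for large $N$,

$$\sqrt N\,|f(w+se)-\ell(s)|\le C\sqrt N\,r^b\le N^{-c}.$$

With (A.12), this gives $|\Gamma|\le N^{-c}$ on $[-r,r]$, after decreasing $c$. By (A.10), $|\Gamma|\le N^C$ on the disc $|s|\le r$. It follows from (A.11) that $|\Gamma|\le1/2$ on $|s|\le2\varrho r$, for a small constant $\varrho$.

Thus (A.13) holds on this larger disc. In Lemma A.1 with $a=1/2$, we have $\omega_N=\sqrt{N\log N}/\varrho$, so the error in (A.13) is $O(\omega_N^{-\beta})$. Hence $f\in\mathcal C^\beta(U)$.

**Part (b).** Let $\varphi$ indicate that the output is nonempty and its first point lies in $B$. Its expectation under the target is $(1-e^{-N})f(w)$. With $t=N^{1/(2\sigma-1)}$, its expectation $\Phi_N$ under the encoder satisfies $|\Phi_N-f|\le Ce^{-ct}$ on $\mathcal W'$.

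Let $r=r_0\sqrt{t/N}=r_0t^{1-\sigma}$, where $\mathcal W'$ contains all points within $2r_0$ of $\mathcal W$. For real $w$ within $r_0$ of $\mathcal W$ and a unit tangent vector $e$, consider

$$\Gamma(s)=(\Phi_{2N}-\Phi_N)(w+se).$$

It is bounded by $Ce^{-ct}$ on $[-r,r]$. By (A.10), it is bounded by $Ce^{Ct}$ on the disc $|s|\le r$. So (A.11) gives $|\Gamma(s)|\le Ce^{-ct/2}$ for $|s|\le\varrho r$, with $\varrho$ a small constant.

Taking $s$ imaginary and varying $w$ and $e$, we obtain this bound on the complex $\varrho r$-neighborhood of $\mathcal W$. By Cauchy's estimates, every derivative of order $k$ of $\Phi_{2N}-\Phi_N$ is bounded on $\mathcal W$ by

$$C^{k+1}k!\,t^{(\sigma-1)k}e^{-ct/2}\le\tilde C^{k+1}(k!)^\sigma e^{-ct/4}.$$

These bounds are summable over $N=2^j$. The function $f$ is the entire function $\Phi_{2^{j_0}}$ plus the sum of these differences. Hence $f\in\mathcal G^\sigma(U)$. ∎

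### A.6 Proofs of Theorem 4.3 and Corollaries 4.2–4.3

The Hellinger affinity between $\mathrm{Poi}(N\Omega)$ and $\mathrm{Poi}(N\tilde\Omega)$ is $\exp(-\frac N2\|\sqrt\Omega-\sqrt{\tilde\Omega}\|_2^2)$, and the same formula applies to the laws $P_w$. Affinity cannot decrease under a Markov kernel. If one of the two laws is moved by $\epsilon$ in total variation, the affinity changes by at most $\sqrt{2\epsilon}$.

Fix an interior point $w$, a tangent vector $h$ and a small $t>0$. Divide the segment from $w$ to $w+th$ into $\lceil t\sqrt N\rceil$ equal steps, with endpoints $w_j$. The affinity between $P_{w_j}$ and $P_{w_{j+1}}$ is $\exp(-I_{w_j}(h)/8+o(1))$, uniformly in $j$. The facts above imply

$$N\bigl\|\sqrt{\Omega_{N,w_j}}-\sqrt{\Omega_{N,w_{j+1}}}\bigr\|_2^2\le\tfrac14I_{w_j}(h)+o(1).$$

Take square roots, sum over $j$, and let $N\to\infty$ along the given sequence. This gives

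$$\bigl\|\sqrt{\Omega_{w+th}}-\sqrt{\Omega_w}\bigr\|_2\le\frac12\int_0^t\sqrt{I_{w+sh}(h)}\,ds .$$

Divide by $t$ and let $t\to0$. By dominated convergence, the left side tends to $\frac12\sqrt{J_w(h)}$. This proves Theorem 4.3. ∎

*Proof of Corollary 4.2.* Let $J_w^{(v)}$ be the Fisher information of the conditional density on $\mathcal Z_v$. The chain rule gives

$$J_w(h)=I_w(h)+\sum_v(Aw)_v\,J_w^{(v)}(h).$$

By Theorem 4.3, every $J_w^{(v)}$ vanishes in the interior of the ball. Each conditional density is continuously differentiable in $w$ as an element of $L^1$, and its derivative is therefore zero. ∎

*Proof of Corollary 4.3.* Condition on the length $m$. Let $Y$ be the original hyperword counts. Let $Y^*$ be the counts produced from the same words by the encoder of Theorem 4.1(b) with $\sigma=1$. Both vectors sum to $m$, so changing $\frac12\|Y-Y^*\|_1$ labels turns $Y$ into $Y^*$.

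Given the words, each entry of $Y$ has variance at most $m$. The conditional mean of $Y/m$ is a bounded function of $\hat\lambda$, is Lipschitz near $A\mathcal W$, and equals $g(w)$ at $\hat\lambda=Aw$. Hence $\mathbb E\|Y-mg(w)\|_1\le C\sqrt m$. By Theorem 4.1,

$$\mathbb E\|Y^*-mg(w)\|_1\le C\sqrt m+Cme^{-cm}\le C\sqrt m .$$

Averaging over $m$ bounds the expected number of changes by $C\sqrt N$. The total variation bound follows from (4.3), which this encoder attains. ∎
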